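# The Price of Self-Consistency: What One Pass of CROWN Can Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

CROWN bounds a neural network in one backward pass, with one lower and one upper line per neuron. Lyu et al. (2020) proved that this pass solves the corresponding linear program (LP) when the lines are self-consistent. We study what self-consistency costs when arbitrary auxiliary variables and multi-neuron lines are allowed.

Our main theorem applies to every self-consistent relaxation with $N$ variables and every distribution of objectives. Up to translation, the relaxation lies in the convex hull of $\mathrm{poly}(N)$ points whose mean absolute objective values are at most $\mathrm{polylog}(N)$ times its mean width.

As a consequence, on an explicit ReLU network with one hidden layer, no self-consistent relaxation of polynomial size improves the CROWN radius by more than a polylogarithmic factor. Choosing lines separately for each output improves it by an arbitrarily large factor. The theorem also shows that polynomial-size input-convex networks of any depth approximate an explicit LP norm on $\mathbb R^n$ no better than within $n^{1/2-o(1)}$, and this exponent is optimal. Without self-consistency, a single pass over polynomially many fixed lines approximates every bounded LP relaxation.

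**Table 1: List of Notations**

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $n$ | input size | $N$ | number of variables of a system |
| $[K]$ | $\{1,\dots,K\}$ | $h_Q(c)$ | $\max_{z\in Q}\langle c,z\rangle$ |
| $\gamma(c)$ | back-substitution bound | $\lVert z\rVert_a$ | $\mathbb E\lvert\langle a,z\rangle\rvert$ for a random vector $a$ |
| $g$ | uniform vector in $\{\pm1\}^n$ | $C$ | absolute constant, varying between uses |

## 1 Introduction

Small input perturbations can change the prediction of a neural network, so safety-critical applications call for proofs of robustness. The most scalable proofs replace each activation by two bounding lines and substitute these lines backwards through the network. Fast-Lin (Weng et al. 2018), CROWN (Zhang et al. 2018) and DeepPoly (Singh et al. 2019) work this way. LP-based methods keep several lines per neuron and are tighter, but they need a solver (Salman et al. 2019).

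Lyu et al. (2020) connected the two approaches. If the same lines are used for every bound, a condition they call self-consistency, then CROWN returns the optimum of the LP formed by those lines. Their method FROWN drops the condition and optimizes the lines separately for each target neuron. Optimized lines are now standard (Xu et al. 2021), and they are often shared among targets to reduce cost (Lyu et al. 2020; Wang et al. 2021). Other work looks for better lines (Zhang et al. 2022), or for lines involving several variables (Tjandraatmadja et al. 2020).

Could a sufficiently good self-consistent relaxation make both the solver and the per-neuron optimization unnecessary? Known barriers compare a convex relaxation with the true network (Salman et al. 2019; Baader et al. 2024; Mao, Zhang, and Vechev 2024). They do not address instances on which a small LP already succeeds.

The closest earlier work is in circuit complexity, because self-consistent relaxations turn out to be equivalent to input-convex networks (Amos, Xu, and Kolter 2017) with maxout units. Hertrich and Loho (2024) bound the size of these networks from below by extension complexity. That method cannot give a large bound for the value of a small LP. Hertrich and Stargalla (2026) prove exponential bounds for exact computation by tropical circuits with scalar multiplication, and separate monotone from unrestricted networks. Jukna and Seiwert (2020) prove approximation lower bounds for tropical circuits without scalar gates. Our question requires large approximation factors, real coefficients, cancellation and unbounded depth together.

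This paper makes three contributions.

1. We prove a structure theorem for all self-consistent relaxations and all distributions of objectives (Theorem 2). It yields a comparison inequality for input-convex networks and an inapproximability bound with the optimal exponent.
2. We show that self-consistent relaxations need stretched-exponential size to match FROWN or the LP, even on one hidden layer. Sharing a relaxation only within a group of $Cn\log n$ outputs can already incur this cost (Theorem 3).
3. We show that without self-consistency, one pass over fixed lines approximates any bounded LP with polynomial overhead (Theorem 4).

## 2 Backgrounds

**Definitions.** A *one-line system* of size $N$ has variables $v_1,\dots,v_N$, constraints

$$L_i(v_1,\dots,v_{i-1})\le v_i\le U_i(v_1,\dots,v_{i-1}),\qquad i\in[N],$$

and a read-out $T:\mathbb R^N\to\mathbb R^d$. The maps $L_i$, $U_i$ and $T$ are affine, with arbitrary real coefficients. The variables need not correspond to neurons. We assume $N\ge2$ throughout.

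**The LP problem.** Let $\mathcal P_i\subset\mathbb R^i$ be the polytope defined by the first $i$ pairs of constraints, with $\mathcal P_0$ a point. The system represents $Q=T(\mathcal P_N)$. Its LP problem for the objective $c$ is to compute $h_Q(c)$.

**CROWN solutions.** Back-substitution starts from $\langle c,T(v)\rangle$. For $i=N,\dots,1$, it replaces $v_i$ by $U_i$ if the current coefficient of $v_i$ is nonnegative, and by $L_i$ otherwise. The result is a number $\gamma(c)\ge h_Q(c)$. In CROWN on an $\ell_\infty$ ball, the variables are the inputs followed by the activations.

**Test directions.** There is an explicit list $a_1,\dots,a_M\in\{\pm1\}^n$ with $M=O(n^2)$ whose uniformly random member has four-wise independent uniform coordinates (Alon, Babai, and Itai 1986). We append the negatives of these vectors and call the result the *standard list*.

For any vector $a$ of four-wise independent uniform signs, $\mathbb E\langle a,z\rangle^2=\|z\|_2^2$ and $\mathbb E\langle a,z\rangle^4\le3\|z\|_2^4$. Hölder's inequality gives

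$$\|z\|_a\ge\|z\|_2/\sqrt3. \tag{1}$$

If $a$ is also symmetric, then for every real $\zeta$,

$$\mathbb E|\langle a,z\rangle-\zeta|\ge\max\{\|z\|_a,|\zeta|\}\ge\tfrac12\|(z,\zeta)\|_2. \tag{2}$$

We also use the usual maximal inequality for a finite set $\mathcal D$:

$$\mathbb E\max_{z\in\mathcal D}|\langle g,z\rangle|\le\sqrt{2\log(2|\mathcal D|)}\,\max_{z\in\mathcal D}\|z\|_2. \tag{3}$$

## 3 Relation Between Exact Back-Substitution and Input-Convex Networks

We first state self-consistency in a form that allows auxiliary variables.

**Condition 1 (Self-consistency).** *For every $i\in[N]$, we have $L_i\le U_i$ on $\mathcal P_{i-1}$.*

When this holds, we call $Q$ a *self-consistent polytope of size $N$*. CROWN satisfies Condition 1 under the condition of Lyu et al. (2020). Each pre-activation interval is then computed from the earlier lines, so it is valid on all of $\mathcal P_{i-1}$. On that interval the two lines enclose the activation.

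A bias-free *input-convex network* with $N$ maxout units computes

$$H_i(c)=\max_{\alpha\in\{0,1\}}\Big(\langle c,r_i^\alpha\rangle+\sum_{l>i}\lambda_{il}^\alpha H_l(c)\Big),\qquad f(c)=\langle c,r_0\rangle+\sum_l\lambda_{0l}H_l(c). \tag{4}$$

All coefficients $\lambda$ are nonnegative, and the vectors $r$ are arbitrary. ReLU units are a special case, and the depth may be as large as $N$.

**Theorem 1.**

*(a) Suppose $\mathcal P_N\ne\emptyset$. Back-substitution returns the maximum over $\mathcal P_N$ of every linear function of $v$ if and only if Condition 1 holds.*

*(b) The functions (4) are exactly the support functions of self-consistent polytopes of size $N$.*

*Proof.* (a) Under Condition 1, every point of $\mathcal P_{i-1}$ extends both by $v_i=L_i$ and by $v_i=U_i$. Each substitution therefore preserves the maximum.

Conversely, for an objective involving only $v_1,\dots,v_{i-1}$, back-substitution bounds the maximum over $\mathcal P_{i-1}$ from above. Exactness then forces $\mathcal P_N$ to project onto all of $\mathcal P_{i-1}$, so $L_i\le U_i$ there.

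(b) Put $y_i^0=v_i-L_i$ and $y_i^1=U_i-v_i$. By the affine Farkas lemma, $U_i-L_i$ is a nonnegative combination of $1$ and the earlier slacks. Hence $v\mapsto y$ is an affine bijection from $\mathcal P_N$ onto

$$\Big\{y\ge0:\ y_i^0+y_i^1=\lambda_{0i}+\sum_{1\le k<i}\sum_\alpha\lambda_{ki}^\alpha y_k^\alpha\ \text{ for all }i\Big\}, \tag{5}$$

with $\lambda\ge0$. The read-out becomes $r_0+\sum_{i,\alpha}y_i^\alpha r_i^\alpha$. The dual LP minimizes $\langle c,r_0\rangle+\sum_l\lambda_{0l}H_l$, subject to $H_i$ being at least both expressions in (4). Since $\lambda\ge0$, the recursion (4) solves it.

Conversely, given (4), take $v_i=y_i^0$ and $L_i=0$. Let $U_i$ be the right side of the $i$-th equation in (5), with the variables $y_k^1$ eliminated. It is nonnegative on $\mathcal P_{i-1}$. ∎

Sufficiency in (a) extends Theorem 1 of Lyu et al. (2020). Part (b) uses the classical flow formulation of dynamic programming (Martin, Rardin, and Campbell 1990). The passage from networks to LPs also appears in Amos, Xu, and Kolter (2017) and Hertrich and Loho (2024).

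## 4 A Hull Theorem for Self-Consistent Relaxations

Let $a$ be a random objective. The points of $Q$ with mean slack at most $\tau$ form the set

$$Q_\tau=\{z\in Q:\ \mathbb E[h_Q(a)-\langle a,z\rangle]\le\tau\}.$$

This is all of $Q$ when $\tau$ is the mean width $\mathbb E[h_Q(a)+h_Q(-a)]$.

**Theorem 2.** *Let $Q\subset\mathbb R^d$ be a self-consistent polytope of size $N$, let $a$ be any integrable random vector, and let $\tau>0$. There is a set $\mathcal D$ of at most $CN^6$ vectors such that*

$$Q_\tau-Q_\tau\subset\operatorname{conv}\mathcal D,\qquad \max_{z\in\mathcal D}\|z\|_a\le C\tau\log^6N.$$

The statement resembles the convex hull form of the majorizing measure theorem (Talagrand 1987). There the set is arbitrary and the distribution is Gaussian. Here the set is restricted and the distribution is arbitrary.

The proof is in Sections A.1–A.3. It reads (5) as a decision process with few states, in which each objective defines a martingale. Because there are few states, the increments of these martingales lie close to a low-dimensional subspace at each state. The errors can be summed in $\ell_1$ over the whole run, which removes any polynomial dependence on depth. Applying this at all dyadic time scales decomposes points of $Q$ into low-dimensional pieces with little cancellation.

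**Corollary 1.** *If $f$ has the form (4) and $a$ is any vector of four-wise independent uniform signs, then*

$$\mathbb Ef(g)\le C\log^7N\cdot\mathbb Ef(a).$$

*Proof.* Write $f=h_Q$. Since $\mathbb Ea=0$, we have $\mathbb Ef(a)\ge0$ and $Q_\tau=Q$ for every $\tau>\mathbb Ef(a)$. For a fixed $z_0\in Q$, Theorem 2 gives $f(g)-\langle g,z_0\rangle\le\max_{z\in\mathcal D}\langle g,z\rangle$. Apply (1) and (3). ∎

General LPs are far from satisfying this inequality. For the standard list, define the norm

$$\|c\|_*=\max\{\langle c,z\rangle:\ \langle a_j,z\rangle\le1\text{ for all }j\in[M]\}.$$

**Corollary 2.** *Suppose an input-convex network with $N$ units, with or without biases, satisfies $\|c\|_*\le f(c)\le K\|c\|_*$ on $\mathbb R^n$, where $n\ge2$. Then*

$$K\ge\frac{\sqrt{n/\log n}}{C\log^7N}.$$

*On the other hand, every norm on $\mathbb R^n$ is approximated within a factor $\sqrt{3n}$ by such a network with $O(n^2)$ units.*

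*Proof.* Replacing $f(c)$ by $\lim_{t\to\infty}f(tc)/t$ removes the biases. We have $f(a_j)\le K$ and $f(g)\ge n/\max_j\langle a_j,g\rangle$. By Jensen's inequality and (3), $\mathbb Ef(g)\ge\sqrt{n/(2\log(2M))}$. Corollary 1 gives the first claim.

For the second, every norm is within a factor $\sqrt n$ of $\|Bc\|_2$ for some matrix $B$ (John 1948). By (1), $M^{-1}\sum_j|\langle a_j,Bc\rangle|$ is within a factor $\sqrt3$ of $\|Bc\|_2$. ∎

Thus, for every fixed $\delta>0$, the factor $n^{1/2-\delta}$ requires $\exp(n^{\Omega(\delta)})$ units at any depth.

## 5 Certification Results

**Overview.** Fix sign vectors $a_1,\dots,a_M$ and any number $\Lambda\ge n$. Our network has one hidden layer, with neurons

$$\operatorname{ReLU}(x_i+\Lambda)\quad(i\in[n]),\qquad \operatorname{ReLU}(\langle a_j,x\rangle-1)\quad(j\in[M]).$$

Let $\tilde x$ be the first $n$ activations minus $\Lambda$, and let $\zeta$ be the sum of the other $M$. The outputs are

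$$F_0=2,\qquad F_j=\langle a_j,\tilde x\rangle-\zeta\quad(j\in[M]).$$

The task is to prove $F_j\le F_0$ for all $j$ on the ball $\|x\|_p\le\epsilon$, where $p\in[1,\infty]$ and $\epsilon\le\Lambda$. On this ball $\tilde x=x$. We measure the radius by $\rho=\epsilon n^{1-1/p}$.

The last $M$ pre-activations range over $[-\rho-1,\rho-1]$. CROWN therefore gives them the lower line $0$ and obtains $F_j\le\rho$. It certifies exactly the radii $\rho\le2$.

For $\rho>1$, FROWN can bound $F_j$ with lower slope $1$ at the neuron for $a_j$ and slope $0$ at the other $M-1$. This gives $F_j\le1$. So FROWN with optimal slopes certifies every $\epsilon\le\Lambda$, however large $\Lambda$ is. The LP with both lower lines does the same.

A *self-consistent relaxation of size $N$* of the hidden layer is a one-line system with the following properties:

- Its first $n$ variables are $x$, constrained to the ball in place of bounding lines.
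- Its other $N-n$ variables satisfy Condition 1.
- Every $x$ in the ball extends to a feasible point whose read-out is the hidden activation vector at $x$.

The outputs are bounded as affine functions of the read-out. The relaxation may depend arbitrarily on the ball and on the whole network, including the last layer.

**Result I.** Unless it is very large, such a relaxation improves little on CROWN.

**Theorem 3.** *Let $n$ be sufficiently large.*

*(a) For the standard list, every self-consistent relaxation of size $N$ that proves $F_j\le2$ for all $j\in[M]$ satisfies*

$$\min\{\rho,\sqrt{n/\log n}\}\le C\log^7N. \tag{6}$$

*In particular, $\rho\le C\log^7N$ whenever $N\le\exp(n^{1/15})$.*

*(b) For $M\le n^{10}$ independent uniform sign vectors, the following holds with probability $1-o(1)$. Every self-consistent relaxation that proves $F_j\le2$ for at least $Cn\log n$ indices $j\in[M]$ satisfies (6).*

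*Proof of (a).* Put $\rho'=\min\{\rho,\sqrt{n/(2\log(4M))}\}$. Restrict $x$ to the cube $[-\rho'/n,\rho'/n]^n$, which lies in the ball. Reading out $(\tilde x,\zeta)$ gives a self-consistent polytope $Q\subset\mathbb R^{n+1}$ of size $N$. Take the objective $\hat a=(a_j,-1)$ with $j$ uniform. By assumption, $h_Q(\hat a)\le2$.

Call $g$ *good* if $|\langle a_j,g\rangle|\le\sqrt{2n\log(4M)}$ for all $j$. By Hoeffding's inequality this has probability at least $1/2$. For good $g$, the input $x=\rho'g/n$ satisfies $|\langle a_j,x\rangle|\le1$ for all $j$, so $\zeta=0$.

Write $\hat g=(g,0)$. Both $0$ and $\rho'\hat g/n$ then lie in $Q_3$. Theorem 2 gives $\rho'\hat g/n\in\operatorname{conv}\mathcal D$, and hence

$$\rho'=\langle\hat g,\rho'\hat g/n\rangle\le\max_{z\in\mathcal D}|\langle\hat g,z\rangle|.$$

By (2), every $z\in\mathcal D$ has $\|z\|_2\le C\log^6N$. Taking expectations and using (3) proves (6). ∎

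Part (b), proved in Section A.4, covers optimizing the lines group by group.

**Result II.** The lower bound disappears when Condition 1 is dropped, even if the lines stay fixed.

**Theorem 4.** *Let $Q$ be an affine image of a nonempty polytope defined by $K$ inequalities, and let $\eta\in(0,1)$. There is a one-line system of size $\mathrm{poly}(K/\eta)$ whose read-out set contains $Q$ and whose back-substitution bound satisfies*

$$h_Q(c)\le\gamma(c)\le h_Q(c)+\eta\,\big(h_Q(c)+h_Q(-c)\big)\qquad\text{for every }c.$$

The proof is in Section A.5. It makes the backward pass run an unrolled gradient method on the dual LP, in the spirit of Gregor and LeCun (2010). The size does not depend on the coefficients. The theorem applies to the LP relaxation of any ReLU network on an $\ell_\infty$ ball, with or without multi-neuron cuts. Since $\gamma$ is an ordinary ReLU network in $c$, it also shows that unrestricted networks of polynomial size approximate $\|\cdot\|_*$ within $1+2\eta$.

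### Discussion

The exponent $7$ in (6) is not optimized, but it cannot be replaced by any exponent below $1/2$. For $\rho\ge1$, size $\exp(C\rho^2\log^2n)$ suffices, by Maurey's sampling argument.

Indeed, every $x$ in the ball has $\|x\|_1\le\rho$, so it is the mean of a random vector with values in $\{0,\pm\rho e_1,\dots,\pm\rho e_n\}$. Let $\bar x$ average $k=\lceil2\rho^2\log M\rceil$ independent copies. Hoeffding's lemma gives $\mathbb E\max_j\langle a_j,\bar x-x\rangle\le1$, so

$$\mathbb E\big[\max_j\langle a_j,\bar x\rangle-2\big]\le\max_j\langle a_j,x\rangle-1\le\zeta(x).$$

Take the convex hull of the at most $(2n+1)^k$ points $(\bar x,\max_j\langle a_j,\bar x\rangle-2)$, add a long segment in the positive $\zeta$ direction, and put the remaining hidden coordinates in a box. This set contains every hidden activation vector and satisfies $F_j\le2$. It is an affine image of a simplex times a box, so it is self-consistent.

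Theorems 2 and 4 are general. Theorem 3 concerns constructed networks and makes no claim about the size of the gap on trained ones.

## 6 Conclusion

Self-consistency is necessary and sufficient for back-substitution to solve its LP for all objectives. It also confines the relaxation to the convex hull of few short vectors, for every distribution of objectives. As a result, matching FROWN or the LP with one self-consistent relaxation can require stretched-exponential size, while polynomial size suffices without the condition. The best powers of $\log N$ in Theorems 2 and 3 remain open.

## Appendix

### A.1 Martingales on few states have nearly low-rank increments

Consider a Markov chain on a set $\Omega$ of at most $2^\nu$ states, where $\nu\ge1$ is an integer. It starts at $o$, never revisits a state, and ends at $\bot$. A step from $s$ draws a pair $(s',f)$ from a finitely supported law depending only on $s$. Here $s'$ is the next state and $f\in\mathbb R_{\ge0}^M$, with $M\ge2$.

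Let $\pi(s)$ be the probability of visiting $s$. Let $Y(s)$ be the expected sum of all vectors $f$ drawn from $s$ onwards, so that $Y(\bot)=0$. Put

$$\Delta=f+Y(s')-Y(s).$$

Then $\mathbb E_s\Delta=0$, where $\mathbb E_s$ denotes expectation over one step from $s$. Sums over $s$ below omit $\bot$.

**Lemma 1.** *There are linear maps $P_s$ on $\mathbb R^M$, of rank at most $C\nu\log M$, such that*

$$\sum_s\pi(s)\,\mathbb E_s\|\Delta-P_s\Delta\|_1\le C\nu\log M\cdot\|Y(o)\|_1.$$

The idea that few states leave room for few independent harmonic functions is related to the entropy method of Benjamini et al. (2015). The proof below does not use their results.

*Proof.* For $j\in[M]$ and $J\subset[M]$, define the prediction error

$$e_s(j\mid J)=\min_{\theta\in\mathbb R^J}\pi(s)\,\mathbb E_s\Big|\Delta_j-\sum_{i\in J}\theta_i\Delta_i\Big|.$$

*Step 1: local linear dependence.* We show that for each $R\subset[M]$ there are numbers $B_s(R)\ge0$ with two properties:

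- (i) $\sum_sB_s(R)\le2\sum_{j\in R}Y_j(o)$.
- (ii) For every $s$ and every $I\subset R$, all but at most $\nu$ indices $j\in I$ satisfy $e_s(j\mid I\setminus\{j\})\le B_s(R)$.

A subscript $R$ denotes restriction to the coordinates in $R$. Among all couplings of a uniform $\xi\in\{0,1\}^R$ and a uniform $s\in\Omega$, take one that maximizes $\mathbb E\langle\xi,Y_R(s)\rangle$. LP duality gives functions $\chi$ and $\psi$ with

$$\chi(\xi)+\psi(s)\ge\langle\xi,Y_R(s)\rangle,$$

with equality on the support of the coupling. Let $\mathcal C_s$ be the set of $\xi$ paired with $s$. Then $|\mathcal C_s|\ge2^{|R|-\nu}$, and

$$\langle\xi,Y_R(s')-Y_R(s)\rangle\le\psi(s')-\psi(s)\qquad(\xi\in\mathcal C_s,\ s'\in\Omega). \tag{7}$$

Define $B_s(R)=2\pi(s)\,\mathbb E_s[\psi(s')-\psi(s)+\|f_R\|_1]$. For $\xi,\xi'\in\mathcal C_s$, the identity $\mathbb E_s\Delta=0$ and (7) give

$$\pi(s)\,\mathbb E_s|\langle\xi-\xi',\Delta_R\rangle|=2\pi(s)\,\mathbb E_s\max\{\langle\xi,\Delta_R\rangle,\langle\xi',\Delta_R\rangle\}\le B_s(R). \tag{8}$$

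The sum of the $B_s(R)$ telescopes to $2(\psi(\bot)-\psi(o))+2\|Y_R(o)\|_1$. Taking $s=\bot$ and $s'=o$ in (7) shows that $\psi(o)\ge\psi(\bot)$. This proves (i).

For (ii), some assignment of the coordinates in $R\setminus I$ is shared by at least $2^{|I|-\nu}$ members of $\mathcal C_s$. At most $\nu$ coordinates of $I$ are constant on these members. For any other $j\in I$, two members differ at $j$. Their difference is supported on $I$ and has entry $\pm1$ at $j$, so (8) proves (ii).

*Step 2: choosing the predicting coordinates.* For each integer $\ell$ with $4\nu<2^\ell\le M$, let $R_\ell$ contain each coordinate independently with probability $4\nu/2^\ell$. Put $\beta_{s,\ell}=\mathbb EB_s(R_\ell)$. By (i),

$$\sum_s\beta_{s,\ell}\le8\nu\,2^{-\ell}\|Y(o)\|_1. \tag{9}$$

Fix $s$. We maintain a set $S$ of untreated coordinates, initially $[M]$, and a set $J_s$, initially empty.

While $|S|\ge8\nu$, choose $\ell$ with $2^\ell\le|S|<2^{\ell+1}$ and let $I=S\cap R_\ell$. Its mean size $\mu$ lies in $[4\nu,8\nu)$. Call $j\in S$ *bad* if $e_s(j\mid I\setminus\{j\})>8\beta_{s,\ell}$, and let $\phi$ be the fraction of $S$ that is bad. Whether $j$ is bad is independent of whether $j\in I$. By (ii), Markov's inequality and Cauchy–Schwarz,

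$$\begin{aligned}\mu\,\mathbb E\phi=\mathbb E|\{j\in I:\ j\text{ bad}\}|&\le\nu+\mathbb E\big[|I|\,\mathbf 1\{B_s(R_\ell)>8\beta_{s,\ell}\}\big]\\&\le\mu/4+\sqrt{(\mu^2+\mu)/8}\le0.65\mu.\end{aligned}$$

Some outcome therefore has $\phi+|I|/(10\mu)\le3/4$. For that outcome, $|I|\le60\nu$ and $\phi\le3/4$. Add $I$ to $J_s$, and keep only the bad coordinates in $S$. Once $|S|<8\nu$, add $S$ to $J_s$ and stop.

There are at most $C\log M$ rounds, so $|J_s|\le C\nu\log M$. Fewer than $2^{\ell+1}$ coordinates are removed in all the rounds that use a given $\ell$. Hence

$$\sum_je_s(j\mid J_s)\le\sum_\ell2^{\ell+1}\cdot8\beta_{s,\ell}.$$

Let the $j$-th row of $P_s$ be an optimal predictor of coordinate $j$ from the coordinates in $J_s$. Then $P_s$ has rank at most $|J_s|$. Summing over $s$ and using (9) finishes the proof. ∎

### A.2 Decomposing a random point of a self-consistent polytope

Every $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$ (Kadec and Snobar 1971). We use the dual form.

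**Fact 1.** *Let $|\cdot|$ be a seminorm on $\mathbb R^d$, and let $E$ be a subspace of codimension at most $k$. There is a linear map $\Pi$ of rank at most $k$ with $z-\Pi z\in E$ and $|\Pi z|\le\sqrt k\,|z|$ for all $z$.*

For a norm, take the adjoint of a projection onto the annihilator of $E$. For a seminorm with null space $Z$, do this in the quotient by $Z$ and lift. Then add the component of the remainder in a complement of $E$ in $E+Z$, chosen inside $Z$.

**Lemma 2.** *Let $Q$ be a self-consistent polytope of size $N$, and let $X$ be a random point of $Q$ with finitely many values. Let $A$ have rows $A_1,\dots,A_M$, where $2\le M\le CN^4$, and put*

$$\tau_0=\sum_j\big(h_Q(A_j)-\mathbb E\langle A_j,X\rangle\big).$$

*There are a fixed vector $x_*$ and a fixed family of at most $CN^4$ subspaces $F$, each of dimension at most $C\log^2N$, such that*

$$X-x_*=\sum_Fx_F(X),\qquad x_F(X)\in F,\qquad \mathbb E\sum_F\|Ax_F(X)\|_1\le C\tau_0\log^4N.$$

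*Proof.* *Step 1: a decision process.* Use the representation (5). Rescale $y_i^\alpha$ by $\delta^i$, with $\delta>0$ so small that all the sums $\sum_l\lambda_{0l}$ and $\sum_l\lambda_{il}^\alpha$ become at most $1$.

A process starts at node $0$, collects the reward $r_0$, and moves to node $l$ with probability $\lambda_{0l}$. At node $i$ it chooses an action $\alpha$, collects $r_i^\alpha$, and moves to $l>i$ with probability $\lambda_{il}^\alpha$. All remaining probability leads to an absorbing sink with zero reward.

Given $y$ in (5), choose $\alpha$ at node $i$ with probability proportional to $y_i^\alpha$, arbitrarily if both values vanish. By induction, $y_i^\alpha$ is the probability of visiting $i$ and choosing $\alpha$. Thus each point of $Q$ is the expected total reward of a Markov policy. Fix such a policy for each value of $X$, draw $X$, and run its policy.

Let $2^q$ be the least power of two that is at least $N+1$. The process is in the sink at time $2^q$. The *state* $s_t$ consists of the time $t$ and the current node. At most $CN^2$ states have positive probability, and we call the initial one $o$. Conditionally on $X$, the process is Markov.

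Let $u_j(s)$ be the largest expected future reward in the direction $A_j$ from $s$. In particular, $u_j(o)=h_Q(A_j)$. If $r_{(t)}$ and $\alpha_t$ are the reward and action at time $t$, then

$$f_t=u(s_t)-Ar_{(t)}-\mathbb E[u(s_{t+1})\mid s_t,\alpha_t]$$

has nonnegative entries. For a time window $W=[t,t')$, let $f_W$ and $r_W$ be the sums of these vectors and of the rewards over $W$. Telescoping gives

$$\mathbb E[f_W+Ar_W+u(s_{t'})-u(s_t)\mid X,s_t]=0. \tag{10}$$

For the full window $W_0=[0,2^q)$, this yields $\mathbb E\|f_{W_0}\|_1=\tau_0$.

*Step 2: one chain for all time scales.* A window inside $W_0$ is *dyadic* if it has the form $[t,t+2^h)$ with $2^h$ dividing $t$. Define an auxiliary Markov chain on the same states. At a state $s$ of time $t<2^q$, it selects each dyadic window that starts at $t$ and has length at least $2$ with probability $1/(2q)$. Otherwise it selects the unit window. Having selected $W=[t,t')$, it draws $(s_{t'},f_W,r_W)$ from their law given $s_t=s$, with $X$ averaged out.

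The choice of windows does not depend on the nodes visited. By induction, conditionally on the windows, a step along $W$ has the same law as $(s_t,s_{t'},f_W,r_W)$ in the original process.

Let $\omega_W$ be the probability that $W$ is used. A time $t$ is skipped only if the chain uses a dyadic window with $t$ in its interior. There are at most $q$ such windows, and each is used with probability at most $1/(2q)$. So $t$ is visited with probability at least $1/2$, and

$$\omega_W\ge1/(4q)\quad\text{for every dyadic }W.$$

Let $Y(s)$ and $V(s)$ be the expected future sums of the vectors $f_W$ and $r_W$ in the auxiliary chain. Averaging (10) over $X$ and using backward induction gives $Y+AV=u$. The chain covers each unit of time exactly once, so $\|Y(o)\|_1=\tau_0$.

Return to the original process, and define

$$\Delta_W=f_W+Y(s_{t'})-Y(s_t),\qquad D_W=\mathbb E[r_W+V(s_{t'})-V(s_t)\mid X,s_t].$$

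By (10),

$$AD_W=-\mathbb E[\Delta_W\mid X,s_t]. \tag{11}$$

Apply Lemma 1 to the auxiliary chain. It gives maps $P_s$ of rank at most $k\le C\log^2N$. Put $\theta_W=\mathbb E\|(I-P_{s_t})\Delta_W\|_1$. The lemma says that $\sum_W\omega_W\theta_W\le C\tau_0\log^2N$. Therefore

$$\sum_{W\text{ dyadic}}\theta_W\le C\tau_0\log^3N. \tag{12}$$

*Step 3: projections in $\mathbb R^d$.* Apply Fact 1 to the seminorm $\|(I-P_s)Az\|_1$ and the subspace $\ker(P_sA)$. On that subspace the seminorm equals $\|Az\|_1$. We obtain maps $\Pi_s$ of rank at most $k$ with

$$\|A(I-\Pi_s)z\|_1\le(1+\sqrt k)\,\|(I-P_s)Az\|_1. \tag{13}$$

Put $\bar D_W=(I-\Pi_{s_t})D_W$. By (11), (13) and Jensen's inequality,

$$\mathbb E\|A\bar D_W\|_1\le(1+\sqrt k)\,\theta_W. \tag{14}$$

*Step 4: telescoping over scales.* We halve windows recursively, as in depth reduction for circuits (Valiant et al. 1983). Let a dyadic window $W$ have halves $W_1=[t,t')$ and $W_2=[t',t'')$. By the Markov property given $X$, additionally conditioning on $s_t$ changes neither the definition of $D_{W_2}$ nor equation (11) for $W_2$. Hence

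$$D_W=D_{W_1}+\mathbb E[D_{W_2}\mid X,s_t].$$

Define

$$Z_W=(\Pi_{s_{t'}}-\Pi_{s_t})D_{W_2}=(I-\Pi_{s_t})D_{W_2}-\bar D_{W_2}.$$

Then

$$\mathbb E[\bar D_W\mid X]=\mathbb E[\bar D_{W_1}+\bar D_{W_2}+Z_W\mid X]. \tag{15}$$

Since $\Delta_{W_2}=\Delta_W-\Delta_{W_1}$, Jensen's inequality gives $\mathbb E\|(I-P_{s_t})AD_{W_2}\|_1\le\theta_W+\theta_{W_1}$. Together with (13) and (14), this yields

$$\mathbb E\|AZ_W\|_1\le(1+\sqrt k)(\theta_W+\theta_{W_1}+\theta_{W_2}). \tag{16}$$

For the full window, $D_{W_0}=X-V(o)$, and (11) gives $\mathbb E\|AD_{W_0}\|_1\le2\tau_0$. Set $x_*=V(o)$. Iterating (15) gives

$$X-x_*=\Pi_oD_{W_0}+\sum_{|W|\ge2}\mathbb E[Z_W\mid X]+\sum_{|W|=1}\mathbb E[\bar D_W\mid X].$$

The first term lies in the range of $\Pi_o$ and equals $D_{W_0}-\bar D_{W_0}$. The vector $Z_W$ lies in the sum of the ranges of $\Pi_{s_t}$ and $\Pi_{s_{t'}}$. For a unit window, $\bar D_W$ is a convex combination of at most two vectors determined by $s_t$, one for each action.

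Split each conditional expectation according to the values of these states. Every piece then lies in one of at most $CN^4$ fixed subspaces of dimension at most $\max\{2k,2\}$. By (12), (14) and (16), the expected sum of $\|A\,\cdot\,\|_1$ over the pieces is at most $C\tau_0\log^4N$. ∎

### A.3 Proof of Theorem 2

The claim is trivial if $Q_\tau$ has at most one point. Otherwise, translate $Q$ to contain the origin, restrict to its span, and project $a$ onto that span. We may thus assume $1\le d\le N$.

Keeping the set $Q_\tau$ fixed, replace $a$ by an equal mixture of $2a$ and a very small multiple of a uniform sign vector. This turns $\|\cdot\|_a$ into a norm without decreasing it. The mean slack of every point of $Q_\tau$ remains at most $2\tau$.

*Step 1: reducing to few objectives.* Let $X$ be a finitely valued random point of $Q_\tau$. We sample after a change of density, as in Schechtman (1987). Take an Auerbach basis $e_1,\dots,e_d$ for $\|\cdot\|_a$, that is, a basis of unit vectors whose coordinate functionals have norm one. The function $\varphi(a)=\sum_i|\langle a,e_i\rangle|$ satisfies

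$$\mathbb E\varphi(a)=d,\qquad |\langle a,z\rangle|\le\varphi(a)\|z\|_a.$$

Draw $M=Cd^4$ independent vectors $a^{(j)}$ from the law of $a$ reweighted by $\varphi/d$. Let $A$ have the rows

$$A_j=\frac{d\,a^{(j)}}{M\varphi(a^{(j)})}.$$

If $\|z\|_a=1$, then $\|Az\|_1$ is an average of $M$ independent variables in $[0,d]$ with mean $1$. By Hoeffding's inequality, it is below $3/4$ with probability at most $\exp(-M/(8d^2))$. The unit sphere has a $1/(4d)$-net of size at most $(9d)^d$, and $\|Az\|_1\le d\|z\|_a$ always holds. So, with probability greater than $1/2$,

$$\|Az\|_1\ge\|z\|_a/2\quad\text{for all }z.$$

The function $c\mapsto h_Q(c)-\langle c,\mathbb EX\rangle$ is nonnegative and positively homogeneous. The quantity $\tau_0$ of Lemma 2 therefore has expectation at most $2\tau$, and it is at most $4\tau$ with probability at least $1/2$. Fix a sample with both properties.

Apply Lemma 2, and expand each $x_F$ in an Auerbach basis of $(F,\|\cdot\|_a)$. This costs a factor $\dim F\le C\log^2N$. We obtain at most $CN^4\log^2N$ unit vectors such that $X-x_*$ is a linear combination of them. The absolute values of the coefficients have expected sum at most

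$$\Theta=C\tau\log^6N.$$

*Step 2: covering all points.* The polytope $Q_\tau$ is the image of a polytope with $2N+1$ inequalities, so it has at most $2^{4N+2}$ ordered pairs of vertices. Choose a uniformly random pair among those not yet handled, and let $X$ be a uniformly random member of that pair.

By Step 1 and Markov's inequality, at least half of these pairs have a difference that is a combination of the unit vectors with absolute coefficient sum at most $4\Theta$. Mark them as handled and repeat. After at most $4N+3$ rounds, every pair is handled.

Let $\mathcal D$ consist of the unit vectors from all rounds, multiplied by $\pm4\Theta$. Then $|\mathcal D|\le CN^6$. The convex hull of $\mathcal D$ contains every difference of vertices, and hence all of $Q_\tau-Q_\tau$. ∎

### A.4 Proof of Theorem 3(b)

Let $m_0=\lceil C_1n\log n\rceil$ and $k_0=\lceil C_1\log n\rceil$, where $C_1$ is a large constant. For $J\subset[M]$ of size $m_0$, let $\hat a$ be a uniformly random one of the vectors $\hat a_j=(a_j,-1)$, $j\in J$.

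We claim that, with probability $1-o(1)$, every such $J$ has a subspace of codimension at most $k_0$ on which $\|z\|_{\hat a}\ge\|z\|_2/8$. If this fails for $J$, successive choices in orthogonal complements give orthonormal vectors $z_1,\dots,z_{k_0}$ with

$$G:=\frac1{m_0}\sum_{j\in J}\sum_{i=1}^{k_0}|\langle\hat a_j,z_i\rangle|<\frac{k_0}8.$$

For fixed $J$ and a fixed orthonormal frame, $G$ is a convex, $\sqrt{k_0/m_0}$-Lipschitz function of the signs. By (2), its mean is at least $k_0/2$. A convex $L$-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $C\exp(-t^2/(CL^2))$ (Talagrand 1995). Hence

$$\Pr[G\le k_0/4]\le C\exp(-k_0m_0/C).$$

There is a set of $\exp(Ck_0n\log n)$ orthonormal frames that approximates every frame, vector by vector, within $1/(8\sqrt{n+1})$. Such an approximation changes $G$ by at most $k_0/8$. There are at most $\exp(10m_0\log n)$ sets $J$. For large $C_1$, a union bound proves the claim.

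Now choose a set $J$ of $m_0$ certified outputs. Construct $Q$ and $\mathcal D$ as in part (a), using the objective $\hat a$ for this $J$. By the claim and Fact 1, there is a subspace $E$ of dimension at most $k_0$ such that every $z$ is within Euclidean distance $8(1+\sqrt{k_0})\|z\|_{\hat a}$ of $E$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$. Since $\mathbb E\|\hat g-\Pi\hat g\|_2^2\le k_0$, we have $\|\Pi\hat g\|_2^2\ge n/2$ with probability at least $3/4$. With probability at least $1/4$, the vector $g$ is also good, and then

$$\rho'/2\le\langle\Pi\hat g,\rho'\hat g/n\rangle\le\max_{z\in\mathcal D}|\langle\hat g,\Pi z\rangle|.$$

By (3), $\rho'\le C\sqrt{k_0}\,\log^{6.5}N$. Since $N\ge n$, this proves (6). ∎

### A.5 Proof of Theorem 4

By composing the read-out with an affine map, we may assume that $Q$ itself is defined by $K$ inequalities. Restrict to its affine hull and discard the inequalities that become constant. The case of a single point is trivial.

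Move the origin to the maximizer of the sum of the logarithms of the slacks. After rescaling the inequalities and changing coordinates linearly,

$$Q=\{w:Gw\le\mathbf 1\},\qquad G^\top\mathbf 1=0,\qquad G^\top G=I.$$

The dimension is at most $K$, and $Q$ contains the Euclidean unit ball. For $w\in Q$, the entries of $Gw$ are at most $1$ and sum to $0$, so $\|w\|_2\le\|Gw\|_1\le2K$.

*Step 1: a ReLU network for the dual.* Suppose $\|c\|_1=1$, and write $h=h_Q(c)\in[K^{-1/2},2K]$. Put $\delta=\eta/(2K)$ and $\beta=25K^4/\delta^2$, and consider

$$\Phi(y)=\langle\mathbf 1,y\rangle+\tfrac\beta2\|G^\top y-c\|_2^2\qquad(y\ge0).$$

By LP duality, $\min\Phi\le h$. A minimizer $y^*$ therefore has $\|y^*\|_2\le2K$. Projected gradient descent with step $1/\beta$ is the iteration

$$y\leftarrow\operatorname{ReLU}\big(y-\beta^{-1}\|c\|_1\mathbf 1-G(G^\top y-c)\big). \tag{17}$$

After $t$ steps from $0$, its error is at most $\beta\|y^*\|_2^2/(2t)$ (Beck and Teboulle 2009, Theorem 3.1). For $t=\lceil2\beta K^2/\delta\rceil$, we get $\Phi(y)\le h+\delta$. Hence $\langle\mathbf 1,y\rangle\le h+\delta$ and

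$$2K\|G^\top y-c\|_1\le2K\sqrt{6K^2/\beta}\le\delta.$$

It follows that

$$\langle\mathbf 1,y\rangle+2K\|c-G^\top y\|_1\le(1+\eta)h_Q(c). \tag{18}$$

The iterates of (17) are positively homogeneous in $c$, so (18) holds for every $c$.

Since $\|c\|_1=\sum_i(\operatorname{ReLU}(c_i)+\operatorname{ReLU}(-c_i))$, the final iterate is computed by a bias-free ReLU network with $S=\mathrm{poly}(K/\eta)$ units,

$$\phi_i=\operatorname{ReLU}\Big(\langle\omega_i,c\rangle+\sum_{k<i}b_{ik}\phi_k\Big).$$

Each coordinate $y_j$ is the value of one unit, which we denote by $\phi_{i(j)}$.

*Step 2: running the network by back-substitution.* List the variables in the order $w,v_S,\dots,v_1$. Give each coordinate of $w$ the constant lines $\pm2K$. Give $v_i$ the lines

$$L_i=0,\qquad U_i=\sum_{l>i}b_{li}v_l+\sum_{j:\,i(j)=i}\big(1-(Gw)_j\big),$$

and use the read-out $w+\sum_iv_i\omega_i$. For every $w\in Q$, the point $(w,0)$ is feasible and has read-out $w$. So the read-out set contains $Q$, and $\gamma\ge h_Q$.

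Back-substitution eliminates $v_1,\dots,v_S$ in this order. By induction, the coefficient of $v_i$ at its turn is $\langle\omega_i,c\rangle+\sum_{k<i}b_{ik}\phi_k$, so its term is replaced by $\phi_iU_i$. After these steps the objective is

$$\langle c,w\rangle+\langle y,\mathbf 1-Gw\rangle.$$

Eliminating $w$ gives the left side of (18). Since $h_Q(-c)\ge0$, the claimed bound follows. That bound is unchanged by translation, so it also holds in the original coordinates. ∎
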